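\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Null}{\mathrm{Null}}
\newcommand{\Range}{\mathrm{Range}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\myspan}{\mathrm{span}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Laman-Type Counts Characterize Generic Rigidity for Reciprocal Analytic Sensors with One-Dimensional Ambiguity in Arbitrary Dimensions}
\author{Claude}
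\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies networks in $\R^d$ whose edges all carry the same sensor, which determines the relative position of two nodes in a common frame up to one degree of freedom. Bearings, planar distances, and the range--azimuth readings of a sonar are examples. The direction that the sensor cannot observe may be any nonconstant line field that is analytic outside a set of codimension two and is the same from both ends of an edge. We prove that generic infinitesimal rigidity is characterized by a Laman-type count for every such sensor in every dimension. The count depends on two integers only: the dimension $r$ spanned by the unobserved directions, and a number $\epsilon\in\{0,1\}$ that records whether they form a linear vector field. A graph is generically rigid if and only if, with each edge taken $r-1$ times, it contains a spanning $(r,r+\epsilon)$-tight subgraph. It follows that Laman graphs with at least three vertices are generically rigid for all of these sensors except those with $(r,\epsilon)=(2,0)$.
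\end{abstract}

\section{Introduction}

Suppose that each edge of a sensor network or a robot formation measures some function of the relative position of its two nodes. The network is rigid if these measurements locally determine its shape. Which graphs give rigid networks is the basic architectural question of network localization and formation control \cite{ZZtac,ZZaut}, and it has mostly been answered one sensor at a time. For distances in the plane, the answer is the edge count of Pollaczek-Geiringer and Laman \cite{Geiringer,Laman}. For distances in $\R^3$, the analogous count fails \cite{Graver}. For bearings, Whiteley gave a count that is valid in every dimension \cite{Whiteley96}.

Zhao, Sun, Zelazo, Trinh, and Ahn \cite{Source} showed that Laman graphs are generically bearing rigid in every dimension, and they proposed a reason for the contrast with distances: the number of constraints supplied by a bearing grows with the dimension. This reason makes no use of the geometry of bearings. It applies to any sensor that supplies $d-1$ constraints in $\R^d$, such as a sonar that reports range and azimuth but loses elevation. The proof in \cite{Source}, however, places a new node on an existing edge and uses the fact that collinear edges impose identical constraints. A general sensor has no such property. It is therefore natural to ask whether the proposed reason is enough by itself.

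We prove that it is, for reciprocal analytic sensors whose unobserved direction is not constant. Our main result is a necessary and sufficient edge count for generic rigidity that covers all of these sensors in all dimensions. They form an infinite-dimensional family, yet in $\R^d$ they produce exactly $2(d-1)$ different classes of rigid graphs. We also find the least number of edges that each sensor needs, and the sensors for which Laman graphs are rigid. For example, a range--azimuth network in $\R^3$ is generically rigid exactly when every partition of its nodes into $t$ groups is crossed by at least $3(t-1)/2$ edges.

Some cases are known. Sensors with a continuous linear symmetry, which include bearings and planar distances, reduce to Whiteley's theorem by a linear substitution. The new content is the treatment of all the other sensors. Among these, non-Euclidean norms in the plane were settled by Kitson and Power for $\ell_q$ \cite{KitsonPower} and by Dewar in general \cite{Dewar}, without any analyticity assumption. The closest general theorem that we know is due to Vermant \cite{Vermant}. It unifies the theorems of Laman and Whiteley through Lie group actions with one-dimensional stabilizers, whereas the sensors that are new here have no such symmetry. Cruickshank, Mohammadi, Nixon, and Tanigawa \cite{CMNT} pose the characterization problem for general polynomial measurements.

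If the unobserved direction of each edge could be chosen independently, our count for $\epsilon=0$ would follow from the tree packing arguments of Tay and Whiteley \cite{Tay,Whiteley88}. The difficulty is that all of these directions are determined by one configuration. We borrow the coloring of edges by forests from those works. One of our two main cases also follows the inductive scheme that Katoh and Tanigawa used for molecular frameworks \cite{KatohTanigawa}.

\section{Preliminaries}

\subsection{Notations of Graphs and Sensors}

A graph $\G=(\V,\E)$ is finite, simple, and undirected, with $n$ vertices and $m$ edges. For $S\subseteq\V$, the induced subgraph is $\G[S]$ and its number of edges is $e(S)$. For a partition $\PP$ of $\V$, the number of edges joining different parts is $e(\PP)$. The multigraph $k\G$ has $k$ copies of each edge of $\G$. Analytic means real analytic, $D$ denotes the Jacobian, and $\partial_\xi$ is the derivative along a vector $\xi$.

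Call a closed subset of a Euclidean space \emph{thin} if it lies in a countable union of smooth submanifolds of codimension at least two. A thin set has measure zero and a connected complement. Finite unions of thin sets are thin, and so are their preimages under surjective affine maps. An analytic function on a connected analytic manifold vanishes either everywhere or on a set of measure zero \cite{Mityagin}. Applying this to minors gives the \emph{rank principle}: an analytic matrix on such a manifold has its maximum rank almost everywhere.

Let a device report $d-1$ independent functions $f(z)$ of the relative position $z\in\R^d$, where $d\ge2$. To first order, it misses exactly the displacements along the line $\ell(z)=\Null(Df(z))$. Infinitesimal rigidity depends on $f$ only through this line.

\begin{definition}[\textbf{Sensors}]\label{def_sensor}
A sensor in $\R^d$ assigns a one-dimensional subspace $\ell(z)\subset\R^d$ to each $z\in U$, where $U=-U$ is the complement of a thin set, in such a way that
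\begin{enumerate}
\item the orthogonal projection $P(z)$ onto $\ell(z)^\perp$ is analytic on $U$;
\item $\ell(-z)=\ell(z)$ for all $z\in U$;
\item $\ell$ is not constant.
\end{enumerate}
\end{definition}

The second condition is called \emph{reciprocity}. It holds when the readings at the two ends of an edge determine each other, and it is what allows the graph to be undirected. The third condition removes a trivial case, in which one fixed direction is never observed and every connected graph gives the same information.

Let $W$ be the span of all the lines $\ell(z)$, and let $r=\dim W$. Then $2\le r\le d$. For a nonzero $h\in W$, the analytic function $(I-P(z))h$ is not identically zero. Hence
\begin{equation}\label{eq_span}
\{z\in U:\ell(z)\perp h\}\ \text{has measure zero.}
\end{equation}
In particular, the lines $\ell(z)$ over any nonempty open subset of $U$ span $W$.

\begin{definition}[\textbf{Type of a Sensor}]
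A sensor is linear if there is a nonzero matrix $A$ with $Az\in\ell(z)$ for all $z\in U$. Put $\epsilon=1$ for a linear sensor and $\epsilon=0$ for a nonlinear one. The type of the sensor is $(r,\epsilon)$.
\end{definition}

The readings of a linear sensor are preserved by the flow $e^{tA}$. This flow is a scaling for bearings and a rotation for planar distances. Linearity can be detected locally.

\begin{lemma}[\textbf{Local Test of Linearity}]\label{lem_affine}
Suppose that $Az+b\in\ell(z)$ on a nonempty open subset of $U$, where $(A,b)\ne(0,0)$. Then $b=0$, the sensor is linear, and $\Range(A)=W$.
\end{lemma}
\begin{proof}
The analytic function $P(z)(Az+b)$ vanishes on all of $U$. By reciprocity, $-Az+b\in\ell(z)$ as well. Thus both $b$ and $Az$ lie in $\ell(z)$ for every $z\in U$. Since $\ell$ is not constant, $b=0$. Finally, $Az$ spans $\ell(z)$ on the nonempty open set where $Az\ne0$, so $\Range(A)=W$.
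\end{proof}

If $f$ is rational, then $\ell$ is spanned by a polynomial vector $v(z)$ whose entries have no common factor. The zero set of $v$ is thin, so the first condition of Definition~\ref{def_sensor} is automatic. Every polynomial vector parallel to $v$ is a polynomial multiple of $v$. Such a sensor is therefore linear exactly when $v$ has degree one, and $r$ is the number of linearly independent entries of $v$. Table~\ref{tab_sensors} lists examples.

\begin{table}[t]
\centering
\caption{Some sensors and their types.}
\label{tab_sensors}
\begin{tabular}{c|l|l|c}
$d$ & Measurement & Vector spanning $\ell(z)$ & $(r,\epsilon)$\\ \hline
2 & range & $(-z_2,\ z_1)$ & $(2,1)$\\
2 & $z_1^4+z_2^4$ & $(-z_2^3,\ z_1^3)$ & $(2,0)$\\
2 & $z_1^2+z_2^4$ & $(-2z_2^3,\ z_1)$ & $(2,0)$\\
3 & azimuth, elevation & $(z_1,\ z_2,\ z_3)$ & $(3,1)$\\
3 & range, elevation & $(-z_2,\ z_1,\ 0)$ & $(2,1)$\\
3 & range, azimuth & $(z_1z_3,\ z_2z_3,\ -z_1^2-z_2^2)$ & $(3,0)$
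\end{tabular}
\end{table}

\subsection{Sensor Laplacian and Rigidity}

Fix a sensor. A \emph{configuration} of $\G$ is a point $p=(p_1,\dots,p_n)\in\R^{dn}$ with $p_j-p_i\in U$ for every $(i,j)\in\E$. Nonadjacent nodes may coincide. The pair $(\G,p)$ is a \emph{network}. Following the bearing Laplacian of \cite{ZZaut}, define the symmetric matrix $\B$ by
\begin{align*}
x^T\B x=\sum_{(i,j)\in\E}\|P(p_j-p_i)(x_j-x_i)\|^2,
\end{align*}
where each edge is counted once. The elements of $\Null(\B)$ are the \emph{motions} of the network. They are the solutions of
\begin{align*}
x_j-x_i\in\ell(p_j-p_i),\qquad (i,j)\in\E .
\end{align*}
Translations are always motions, and a linear sensor also has the motion $x_i=Ap_i$. For $n\ge2$ and almost all $p$, these trivial motions span a space of dimension $d+\epsilon$. We call $(\G,p)$ \emph{infinitesimally rigid}, or just \emph{rigid}, if $\rank(\B)=dn-d-\epsilon$.

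\section{Generic Rigidity of Graphs}

As with bearings, a single rigid configuration settles the matter for almost all of them.

\begin{definition}[\textbf{Generically Rigid Graphs}]
A graph $\G$ with $n\ge2$ is generically rigid for a sensor if $(\G,p)$ is rigid for some configuration $p$.
\end{definition}

\begin{lemma}[\textbf{Rigidity Is a Generic Property}]\label{lem_generic}
If $\G$ is generically rigid, then $(\G,p)$ is rigid for almost all $p\in\R^{dn}$.
\end{lemma}
\begin{proof}
The configurations form the complement of a thin set, and $\B$ is analytic there. By the rank principle, it has its maximum rank almost everywhere. The trivial motions show that this maximum is at most $dn-d-\epsilon$, and the hypothesis shows that equality holds.
\end{proof}

Near a configuration of maximum rank, the constant rank theorem applies to the measurements, as in \cite{AsimowRoth}. For almost all $p$, rigidity is thus equivalent to the statement that the measurements determine $p$ locally, up to translations and, when $\epsilon=1$, the flow $e^{tA}$.

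Only velocities in $W$ matter. Let $\M(\G,p)$ be the space of motions with every $x_i\in W$, and put
\begin{align*}
\phi(\G)=\min_p\dim\M(\G,p)-r.
\end{align*}
The minimum is attained for almost all $p$, again by the rank principle. If $\G$ is connected, the component of a motion orthogonal to $W$ is the same at all nodes. In that case,
\begin{equation}\label{eq_nullity}
\dim\Null(\B)=d+\phi(\G)\quad\text{for almost all }p.
\end{equation}

\section{Characterization of Generically Rigid Graphs}

The answer is expressed by the following counts.

\begin{definition}[\textbf{Tight Multigraphs}]
A multigraph on $n\ge2$ vertices is $(a,b)$-tight if it has $an-b$ edges and any $k\ge2$ of its vertices induce at most $ak-b$ edges.
\end{definition}

Laman graphs are the $(2,3)$-tight graphs. We can now state our main result.

\begin{theorem}[\textbf{Laman-Type Theorem for General Sensors}]\label{thm_main}
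Consider a sensor of type $(r,\epsilon)$ in $\R^d$, in the sense of Definition~\ref{def_sensor}. A graph $\G$ with $n\ge2$ is generically rigid for this sensor if and only if $(r-1)\G$ contains a spanning $(r,r+\epsilon)$-tight subgraph.
\end{theorem}

For nonlinear sensors we prove more, namely a formula for the number of degrees of freedom. Define the \emph{deficiency}
\begin{equation}\label{eq_def}
\df(\G)=\max_{\PP}\big[\,r(|\PP|-1)-(r-1)e(\PP)\,\big],
\end{equation}
where $\PP$ ranges over the partitions of $\V$. The partition with one part shows that $\df(\G)\ge0$.

\begin{theorem}[\textbf{Degrees of Freedom for Nonlinear Sensors}]\label{thm_dof}
For a sensor of type $(r,0)$ in $\R^d$ and a connected graph $\G$, we have $\dim\Null(\B)=d+\df(\G)$ for almost all $p$.
\end{theorem}

Both theorems are proved in Section~\ref{sec_proof}. The proof uses the following two published results.

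\begin{lemma}[\textbf{Bearings {\cite[Sec.~8]{Whiteley96}}}]\label{lem_whiteley}
A graph $\G$ with $n\ge2$ is generically rigid for the bearing sensor $\ell(z)=\myspan\{z\}$ in $\R^r$ if and only if $(r-1)\G$ contains a spanning $(r,r+1)$-tight subgraph.
\end{lemma}

\begin{lemma}[\textbf{Tutte and Nash-Williams {\cite[Ch.~51]{Schrijver}}}]\label{lem_forests}
The largest total size of $r$ edge-disjoint forests in $(r-1)\G$ is $r(n-1)-\df(\G)$. A multigraph is $(r,r)$-tight if and only if it is a union of $r$ edge-disjoint spanning trees.
\end{lemma}

Fig.~\ref{fig_compare} compares two sensors in $\R^3$. Each supplies two constraints per edge, and each makes some graph rigid that the other does not.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.75,
 dot/.style={circle,draw,fill=white,inner sep=2pt}]
\draw[semithick] (0,0)--(1.6,0)--(1.6,1.4)--(0,1.4)--cycle;
\foreach \x/\y in {0/0,1.6/0,1.6/1.4,0/1.4} \node[dot] at (\x,\y) {};
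\node at (0.8,-0.6) {\footnotesize (a)};
\draw[semithick] (4,0)--(4,1.4)--(5.3,0.7)--cycle;
\draw[semithick] (6.6,0)--(6.6,1.4)--(5.3,0.7)--cycle;
\foreach \x/\y in {4/0,4/1.4,5.3/0.7,6.6/0,6.6/1.4} \node[dot] at (\x,\y) {};
\node at (5.3,-0.6) {\footnotesize (b)};
\end{tikzpicture}
\caption{In $\R^3$, graph (a) is generically rigid for bearings, which have type $(3,1)$, but not for range--azimuth sensors, which have type $(3,0)$. The opposite holds for graph (b).}
\label{fig_compare}
\end{figure}

The first consequence identifies the sensors to which the theorem of \cite{Source} extends.

\begin{corollary}[\textbf{Laman Graphs}]
A Laman graph with $n\ge3$ is generically rigid for a sensor if and only if the type of the sensor is not $(2,0)$.
\end{corollary}
\begin{proof}
If $\epsilon=1$, Theorem~\ref{thm_main} shows that the sensor has the same rigid graphs as bearings in $\R^r$, and \cite[Thm.~1]{Source} applies. Type $(2,0)$ requires $2n-2$ edges.

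Let $\epsilon=0$ and $r\ge3$. Take a partition with $t\ge2$ parts, of which $t'$ are not singletons. The Laman count gives $e(\PP)\ge2t+t'-3$. Since $n\ge3$, either $t\ge3$ or $t'\ge1$. In both cases $e(\PP)\ge\frac32(t-1)\ge\frac{r}{r-1}(t-1)$. Hence $\df(\G)=0$, and Theorem~\ref{thm_dof} applies.
\end{proof}

The second consequence gives a construction of the sparsest rigid networks. For bearings, the minimum number of edges was asked for in \cite{Source} and is studied in \cite{Trinh}.

\begin{corollary}[\textbf{Minimum Number of Edges}]\label{cor_min}
For a sensor of type $(r,\epsilon)$ and $n\ge4$, the least number of edges of a generically rigid graph on $n$ vertices is
\begin{align*}
n-1+\left\lceil\frac{n-1-\epsilon}{r-1}\right\rceil .
\end{align*}
\end{corollary}
\begin{proof}
Theorem~\ref{thm_main} requires $(r-1)m\ge r(n-1)-\epsilon$, which is the lower bound. To attain it, start from a cycle of length $\min\{n,r+\epsilon\}$, or from $K_4$ if the type is $(2,0)$. Repeatedly join two distinct existing vertices by a path with $r-1$ new interior vertices, allowing the last path to be shorter. This gives the stated number of edges.

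If $\epsilon=0$, the initial graph has $r$ spanning trees with no edge common to all of them. A new path has at most $r$ edges. Extend each tree by all but one edge of the path, so that every edge of the path is omitted at least once. The property persists, and Lemma~\ref{lem_forests} and Theorem~\ref{thm_main} give rigidity.

If $\epsilon=1$, it suffices to consider bearings in $\R^r$. A path with at most $r$ edges generically has linearly independent edge vectors, so a motion that vanishes at both of its ends vanishes along it. Adding such a path therefore preserves rigidity. The initial cycle arises from a single edge in this way.
\end{proof}

Every type with $2\le r\le d$ occurs, as the vector fields $(z_1,\dots,z_r,0,\dots,0)$ and $(z_1^3,\dots,z_r^3,0,\dots,0)$ show. Corollary~\ref{cor_min} distinguishes any two types. There are thus exactly $2(d-1)$ classes of generically rigid graphs in $\R^d$.

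\section{Proof of the Main Results}\label{sec_proof}

On a small open ball $O\subset U$, we can choose orthonormal coordinates in $W$ so that $\ell(z)$ is spanned by
\begin{align*}
v(z)=(1,u(z)),\qquad u:O\to\R^{r-1}\ \text{analytic}.
\end{align*}
The rank of $Du(z)$ does not depend on these coordinates. Let $\kappa$ be its maximum over $U$, so that $1\le\kappa\le r-1$. We prepare one lemma for $\kappa\ge2$ and two for $\kappa=1$.

\begin{lemma}[\textbf{Curved Hyperplane Sections}]\label{lem_curved}
Suppose that the sensor is nonlinear and $\kappa\ge2$. Then there are a nonzero $h\in W$, connected analytic hypersurfaces $Y_2,\dots,Y_r\subset U$, and points $y_a\in Y_a$ such that
\begin{enumerate}
\item $\ell(z)\perp h$ for all $z\in Y_2\cup\dots\cup Y_r$;
\item $\ell(y_2),\dots,\ell(y_r)$ span $W\cap h^\perp$;
\item on each $Y_a$, the tangent space is not constant.
\end{enumerate}
\end{lemma}
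\begin{proof}
Work on a ball $O$ where $\rank(Du)\ge2$.

\emph{Step 1.} We claim that $\partial_\xi u(s_0)$ and $\partial_\xi^2u(s_0)$ are linearly independent for some $s_0\in O$ and $\xi\in\R^d$. This is a local form of the fundamental theorem of projective geometry, and we include a proof.

Suppose not. At each point of $O$, the components of $u$ then satisfy $\partial_\xi^2u_k\,\partial_\xi u_l=\partial_\xi^2u_l\,\partial_\xi u_k$ as polynomials in $\xi$. Two of the linear forms $\xi\mapsto\partial_\xi u_k$ are independent. By unique factorization, there is a unique $\theta\in\R^d$ with
\begin{equation}\label{eq_theta}
\partial_\xi^2u=2(\theta^T\xi)\,\partial_\xi u\quad\text{for all }\xi.
\end{equation}
As the solution of an analytic linear system of full column rank, $\theta$ is analytic on $O$. Polarization gives $\partial_\xi\partial_\eta u=(\theta^T\xi)\partial_\eta u+(\theta^T\eta)\partial_\xi u$. Put $M=D\theta-\theta\theta^T$. Expanding both sides of $\partial_\eta(\partial_\xi^2u)=\partial_\xi(\partial_\xi\partial_\eta u)$ yields
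\begin{align*}
(2\xi^TM\eta-\eta^TM\xi)\,\partial_\xi u=(\xi^TM\xi)\,\partial_\eta u .
\end{align*}
The vectors $\partial_\xi u$ and $\partial_\eta u$ are independent for a dense set of pairs $(\xi,\eta)$. Hence $M^T=2M$, and so $M=0$.

Now $D\theta=\theta\theta^T$ is symmetric, so $\theta=-\nabla\log\mu$ for a positive function $\mu$ on $O$. We get $\nabla^2\mu=-\mu M=0$, and \eqref{eq_theta} gives $\partial_\xi^2(\mu u)=0$ for all $\xi$. Thus $\mu v$ is affine. By Lemma~\ref{lem_affine}, the sensor is linear, a contradiction.

\emph{Step 2.} For $h\in W$, let $\psi_h=h^Tv$. For $s\in O$, define
\begin{align*}
C(h,s)&=N\,\nabla^2\psi_h(s)\,N,\\
N&=\|\nabla\psi_h(s)\|^2I-\nabla\psi_h(s)\nabla\psi_h(s)^T .
\end{align*}
The matrix $C$ is a homogeneous polynomial in $h$. If $\psi_h(s)=0$ and $C(h,s)\ne0$, then the zero set of $\psi_h$ near $s$ is an analytic hypersurface with nonzero second fundamental form at $s$.

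For $s$ in a neighborhood $O_0$ of $s_0$, the vectors $v,\partial_\xi v,\partial_\xi^2v$ at $s$ are independent. Since $\rank(Du)\ge2$, some $\partial_\eta v$ also lies outside $\myspan\{v,\partial_\xi v\}$. Choose $h$ orthogonal to $v$ and $\partial_\xi v$, but to neither $\partial_\xi^2v$ nor $\partial_\eta v$. Then $\xi^TC(h,s)\xi\ne0$. So for each $s\in O_0$, we have $C(h,s)\ne0$ for a dense set of $h\in W\cap v(s)^\perp$.

\emph{Step 3.} For $y=(y_2,\dots,y_r)\in O^{r-1}$, define $h(y)\in W$ by
\begin{align*}
h(y)^Tw=\det[w,v(y_2),\dots,v(y_r)],\qquad w\in W.
\end{align*}
We first show that, for almost all $y$,
\begin{equation}\label{eq_regular}
\nabla\psi_{h(y)}(y_a)\ne0,\qquad a=2,\dots,r.
\end{equation}
By symmetry and analyticity, it suffices to find one $y$ for which this holds with $a=2$. Use \eqref{eq_span} to fix $y_3,\dots,y_r$ with $v(y_3),\dots,v(y_r)$ independent. Let $\pi:W\to\R^2$ be a linear map whose kernel is their span. Then $\psi_{h(y)}(s)$ is a fixed nonzero multiple of $\det[\pi v(s),\pi v(y_2)]$. If its gradient at $s=y_2$ vanished for every $y_2$, then $\pi v$ would have constant direction on an open set, contrary to \eqref{eq_span}.

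Take $y$ satisfying \eqref{eq_regular} with $y_2\in O_0$. By Step 2, there is $h'\perp v(y_2)$, arbitrarily close to $h(y)$, with $C(h',y_2)\ne0$. By \eqref{eq_regular}, $\psi_{h'}$ has a zero $y_a'$ close to $y_a$ for each $a\ge3$. Then $h(y_2,y_3',\dots,y_r')$ is a nonzero multiple of $h'$. The analytic function $y\mapsto C(h(y),y_2)$ is therefore not identically zero.

By symmetry, almost all $y$ satisfy $C(h(y),y_a)\ne0$ for every $a$. Fix such a $y$ and put $h=h(y)$. Then $h\ne0$, so $v(y_2),\dots,v(y_r)$ are independent. Let $Y_a$ be a small connected piece of the zero set of $\psi_h$ around $y_a$.
\end{proof}

The next lemma controls the addition of a vertex of degree two.

\begin{lemma}[\textbf{Two Neighbors}]\label{lem_two}
Suppose that $\kappa=1$. Then almost every $z\in\R^d$ has the following property. For each subspace $X\subseteq W$ and almost all $s\in\R^d$,
\begin{align*}
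\dim\big(X+\ell(s)+\ell(s+z)\big)=\min\{r,\dim X+2\}.
\end{align*}
\end{lemma}
\begin{proof}
By the constant rank theorem, on some ball $u$ is a function of a single scalar $\tau(z)$ with $\nabla\tau\ne0$. Take a short segment, with direction $\xi$, that is transverse to the level sets of $\tau$. The values of $v$ on this segment are also its values on an open set, so they span $W$. The $r$ components of $v$ are thus linearly independent analytic functions on the segment, and their Wronskian is nonzero at some point $s$. Taking finite differences shows that $v(s),v(s+t\xi),\dots,v(s+(r-1)t\xi)$ are independent for small $t\ne0$. The rank principle, applied to $\sum_{k=0}^{r-1}(I-P(s+kz))$, now gives
\begin{equation}\label{eq_progression}
\ell(s)+\ell(s+z)+\dots+\ell(s+(r-1)z)=W
\end{equation}
for almost all $(s,z)$. By Fubini's theorem, almost every $z$ satisfies \eqref{eq_progression} for almost all $s$. Fix such a $z$.

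If $\dim X\ge r-1$, the claim follows from \eqref{eq_span}. Otherwise, let $\pi:W\to W/X$ be the quotient map. By the rank principle, it suffices to find one $s$ for which $\pi\ell(s)$ and $\pi\ell(s+z)$ span a plane. Suppose there is none. For almost all $s$, the spaces $\pi\ell(s+kz)$ with $0\le k\le r-1$ are nonzero by \eqref{eq_span}. They must then all be the same line. This contradicts \eqref{eq_progression}, because $\dim(W/X)\ge2$.
\end{proof}

When $r=2$, vertices of degree three must also be added. This step is controlled by a single complete bipartite graph.

\begin{lemma}[\textbf{Three Neighbors}]\label{lem_three}
For every sensor of type $(2,0)$, we have $\phi(K_{3,4})=0$.
\end{lemma}
\begin{proof}
Suppose instead that every configuration of $K_{3,4}$ has a nonconstant motion with values in $W$. Work on a ball $O$ where $v=(1,g)$ and $\nabla g\ne0$. A \emph{chord} is the intersection of $O$ with a line.

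\emph{Step 1: a differential equation.} Fix $\xi\ne0$ and $s_1,\dots,s_4\in O$. Place the side with four vertices at $s_1,\dots,s_4$, and the other side at $0,-t\xi,t\xi$, where $t$ is small. Write $g_\pm(s)=g(s\pm t\xi)$ and
\begin{align*}
f_1=g_+-g,\quad f_2=g_--g,\quad f_3=g_-f_1,\quad f_4=g_+f_2.
\end{align*}
Take a nonconstant motion, translated so that the three nodes have velocities $0$, $(\alpha_+,\beta_+)$, and $(\alpha_-,\beta_-)$. The node at $s_k$ has a velocity $\lambda_kv(s_k)$, and its other two edges require $\lambda_k(g_\pm-g)=\alpha_\pm g_\pm-\beta_\pm$ at $s_k$. Eliminating $\lambda_k$ gives
\begin{align*}
\beta_-f_1-\beta_+f_2-\alpha_-f_3+\alpha_+f_4=0\quad\text{at }s_1,\dots,s_4.
\end{align*}
If all four coefficients vanish, then some $\lambda_k\ne0$, and every $f_l$ vanishes at that $s_k$. In either case $\det[f_l(s_k)]=0$.

Let primes denote $\partial_\xi$. Note that $f_3+f_4=g(f_1+f_2)+2f_1f_2$. As $t\to0$,
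\begin{align*}
f_1/t&\to g', & (f_1+f_2)/t^2&\to g'',\\
f_3/t&\to gg', & (f_3+f_4)/t^2&\to gg''-2(g')^2.
\end{align*}
The determinant formed from these four limits vanishes for all $s_1,\dots,s_4$, so they are linearly dependent on $O$. Thus there are constants $c_1,\dots,c_4$, depending on $\xi$ and not all zero, with
\begin{align*}
(c_1+c_2g)g''-2c_2(g')^2+(c_3+c_4g)g'=0.
\end{align*}
Consider a chord with direction $\xi$ on which $g$ is not constant. Then $(c_1,c_2)\ne(0,0)$, and on a subinterval of the chord
\begin{align*}
\left(\frac{g'}{(c_1+c_2g)^2}\right)'=-\frac{(c_3+c_4g)\,g'}{(c_1+c_2g)^3}.
\end{align*}
Every primitive of the right side is a polynomial in $g$ of degree at most two, divided by $(c_1+c_2g)^2$. By analyticity, we obtain on the whole chord a Riccati equation
\begin{equation}\label{eq_riccati}
g'=q(g),\qquad \deg q\le2,
\end{equation}
where the polynomial $q$ depends on the chord.

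\emph{Step 2: the level sets are flat.} By uniqueness of solutions of \eqref{eq_riccati}, $g$ is constant on any chord along which its derivative vanishes somewhere. So for each $s\in O$, it is constant on $O\cap(s+\nabla g(s)^\perp)$.

Fix a chord on which $g$ is not constant, and parametrize it as $\sigma(y)$, $y\in J$, so that $g(\sigma(y))=y$. Dots will denote derivatives in $y$. Put
\begin{align*}
\nu(y)=\nabla g(\sigma(y)),\qquad \Phi(y,s)=\nu(y)^T(\sigma(y)-s).
\end{align*}
For $s\in O$, the equation $\Phi(y,s)=0$ implies $g(s)=y$. Since $\dot\Phi=1$ at $s=\sigma(y)$, this equation has a solution $y$ for each $s$ near the chord. Hence
\begin{equation}\label{eq_level}
\Phi(g(s),s)=0\quad\text{near the chord.}
\end{equation}

\emph{Step 3: parallel level sets.} Suppose that $\nu$ has a constant direction $\nu_0$. Near the chord, $g(s)=\gamma(\nu_0^Ts)$, where $\gamma$ solves an equation $d\gamma/d\tau=q_0+q_1\gamma+q_2\gamma^2$. Every solution of this equation is the slope of $e^{\tau\Gamma}w_0$ for some $w_0\ne0$, where
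\begin{align*}
\Gamma=\begin{bmatrix}0&-q_2\\ q_0&q_1\end{bmatrix}.
\end{align*}
Thus $\ell(z)=\myspan\{e^{(\nu_0^Tz)\Gamma}w_0\}$ on an open set, and hence on $U$. By reciprocity and the density of $U$, the vector $e^{2\tau\Gamma}w_0$ is parallel to $w_0$ for all $\tau$. So $\ell$ is constant, a contradiction.

\emph{Step 4: nonparallel level sets.} Otherwise, $\nu(y_0)$ and $\dot\nu(y_0)$ are independent for some $y_0\in J$. For $s,\xi\in\R^d$, define
\begin{align*}
t(y)=\frac{\Phi(y,s)}{\nu(y)^T\xi},\qquad R=\dot\Phi\,\nu^T\xi-\Phi\,\dot\nu^T\xi,
\end{align*}
so that $1/\dot t=(\nu^T\xi)^2/R$. For $(y,s,\xi)$ near $(y_0,\sigma(y_0),\nu(y_0))$, we have $g(s+t(y)\xi)=y$. There \eqref{eq_riccati} shows that $1/\dot t$ is a polynomial in $y$ of degree at most two. The expression
\begin{align*}
R^4\,\frac{\partial^3}{\partial y^3}\left[\frac{(\nu^T\xi)^2}{R}\right]
\end{align*}
is analytic on $J\times\R^d\times\R^d$ and vanishes on an open set. It therefore vanishes for all $(y,s,\xi)$.

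Now fix $\xi$ with $\nu(y_0)^T\xi=0$ and $\dot\nu(y_0)^T\xi\ne0$. Shrink $J$ so that $y_0$ is the only zero of $\nu^T\xi$. Then
\begin{align*}
\Psi(y,s)=\frac{y-y_0}{\nu(y)^T\xi}\,\Phi(y,s)=(y-y_0)\,t(y)
\end{align*}
is analytic on $J\times\R^d$, affine in $s$, and not identically zero. If $\Phi(y_0,s)\ne0$, then $R\ne0$ at $y_0$. Near $y_0$, the function $(\nu^T\xi)^2/R$ is then a polynomial of degree at most two with a zero of order exactly two at $y_0$. So $\dot t$ is a constant multiple of $(y-y_0)^{-2}$, and $\Psi$ is affine in $y$. By continuity, $\Psi$ is affine in $y$ for every $s$.

It follows that $\Psi(y,s)=\beta(s)-y\,\alpha(s)$ for affine functions $\alpha,\beta$ that are not both zero. By \eqref{eq_level}, $(\alpha(s),\beta(s))=\alpha(s)v(s)\in\ell(s)$ near $\sigma(y_0)$. Lemma~\ref{lem_affine} shows that the sensor is linear, a contradiction.
\end{proof}

With these lemmas we can prove the two theorems.

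\begin{proof}[\textbf{Proof of Theorem~\ref{thm_dof}}]
By \eqref{eq_nullity}, we must show that $\phi(\G)=\df(\G)$. The elements of $W^n$ that are constant on the parts of a partition $\PP$ form a space of dimension $r|\PP|$. Each edge between two parts imposes $r-1$ equations on this space. Hence $\phi(\G)\ge\df(\G)$ for every graph, and it remains to prove the reverse inequality.

\emph{Case 1: $\kappa\ge2$.} The idea is to lay a spanning tree along the hypersurfaces of Lemma~\ref{lem_curved}. Take $h$, $Y_a$, and $y_a$ from that lemma, and let $W_0=W\cap h^\perp$.

By Lemma~\ref{lem_forests}, $\G$ has forests $F_1,\dots,F_r$ of total size $r(n-1)-\df(\G)$ with no edge common to all of them. We may assume that $F_1$ is a spanning tree $T$. Indeed, extend $F_1$ to a spanning tree, and delete from $F_2$ each added edge that now lies in every forest. This does not decrease the total size. Give each $e\in T$ a color $c(e)\in\{2,\dots,r\}$ with $e\notin F_{c(e)}$.

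Orient $T$ and let $Y=\prod_{e\in T}Y_{c(e)}$. Each $z=(z_e)\in Y$ determines a unique $p\in\R^{dn}$ with $p_1=0$ and $p_j-p_i=z_e$ for $e=(i,j)\in T$. Let $\N(z)$ be the space of $x\in W_0^n$ such that
\begin{align*}
x_j-x_i&\in\ell(z_e) &&\text{for } e=(i,j)\in T,\\
x_j&=x_i &&\text{for } (i,j)\in\E\setminus T.
\end{align*}
First take $z_e=y_{c(e)}$ for all $e$, and use a basis of $W_0$ along $\ell(y_2),\dots,\ell(y_r)$. For $x\in\N(z)$, the coordinate along $\ell(y_a)$ takes equal values at the two ends of every edge of $F_a$. Therefore
\begin{equation}\label{eq_N}
\dim\N(z)\le\sum_{a=2}^r(n-|F_a|)=r-1+\df(\G).
\end{equation}
By the rank principle, \eqref{eq_N} holds for almost all $z\in Y$.

Next let $(i,j)\in\E\setminus T$. Since $\G$ is simple, $p_j-p_i$ is a signed sum of at least two of the vectors $z_e$. By the third property in Lemma~\ref{lem_curved}, two of these vectors can be chosen at points with different tangent spaces. Those two spaces span $\R^d$. Hence the analytic map $z\mapsto p_j-p_i$ is a submersion at some point of $Y$, and thus almost everywhere. Preimages of sets of measure zero under this map have measure zero. By \eqref{eq_span}, almost all $z\in Y$ therefore satisfy
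\begin{equation}\label{eq_offtree}
p_j-p_i\in U,\qquad \ell(p_j-p_i)\cap W_0=\{0\}
\end{equation}
for every $(i,j)\in\E\setminus T$.

Choose $z$ satisfying \eqref{eq_N} and \eqref{eq_offtree}, and let $x\in\M(\G,p)$. The lines of the tree edges are orthogonal to $h$, so $h^Tx_i$ is the same at all nodes. After a translation along $h$, we have $x\in W_0^n$. Then \eqref{eq_offtree} gives $x\in\N(z)$. Thus $\dim\M(\G,p)\le r+\df(\G)$, as required.

\emph{Case 2: $\kappa=1$.} We prove $\phi(\G)\le\df(\G)$ for all graphs, connected or not, by induction on $n$. The claim is clear for $n=1$. By \eqref{eq_span}, two edges at a common vertex have different lines for almost all $p$.

\emph{(a) Contraction.} Suppose that $\df(\G[S])=0$ for some $S$ with $2\le|S|<n$, and take $S$ maximal among such sets. By induction, for almost all $p$, every element of $\M(\G,p)$ is constant on $S$.

If some $w\notin S$ has two neighbors in $S$, then these two edges force $x_w$ to equal the common value on $S$. So $\phi$, and hence $\df$, vanishes on $\G[S\cup\{w\}]$. By maximality, $S\cup\{w\}=\V$, and $\phi(\G)=0$.

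Otherwise, shrinking $S$ to one vertex gives a simple graph $\G/S$. Let $\G'$ be $\G$ without the edges inside $S$. Let $\M'(p)$ consist of the elements of $\M(\G',p)$ that are constant on $S$. When all nodes of $S$ coincide, $\M'(p)$ is the motion space of the corresponding network on $\G/S$. The rank principle on the configurations of $\G'$ thus gives $\dim\M'(p)\le r+\phi(\G/S)$ for almost all $p$. Since $\M(\G,p)=\M'(p)$ for almost all $p$,
\begin{align*}
\phi(\G)\le\phi(\G/S)=\df(\G/S)\le\df(\G).
\end{align*}

\emph{(b) A vertex of small degree.} From now on, assume that no such $S$ exists. Put $\delta(S)=r(|S|-1)-(r-1)e(S)$, which is zero for singletons. The quantity maximized in \eqref{eq_def} equals
\begin{equation}\label{eq_delta}
\delta(\V)-\sum_{S\in\PP}\delta(S).
\end{equation}
If $S$ is minimal subject to $|S|\ge2$ and $\delta(S)\le0$, then \eqref{eq_delta}, applied to $\G[S]$, gives $\df(\G[S])=0$. Our assumption therefore implies
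\begin{equation}\label{eq_sparse}
\delta(S)\ge1\quad\text{whenever } 2\le|S|<n.
\end{equation}
For $n\ge3$, summing \eqref{eq_sparse} over the sets of size $n-1$ gives $(r-1)m<rn$. So there is a vertex $w$ of degree at most two if $r\ge3$, and at most three if $r=2$. The same is plainly true for $n=2$.

Let $\HH=\G-w$ and $\delta_0=\delta(\V\setminus\{w\})$. By induction, \eqref{eq_delta}, and \eqref{eq_sparse}, we have $\phi(\HH)=\delta_0$. Also,
\begin{equation}\label{eq_target}
\df(\G)\ge\max\{0,\ \delta_0+r-(r-1)\deg w\}.
\end{equation}
If $\deg w\le1$, or if $r=\deg w=2$, then for almost all $p$ each motion of $\HH$ extends to $w$ with $r-(r-1)\deg w$ free parameters. In these cases \eqref{eq_target} finishes the proof. There remain the cases $r\ge3$, $\deg w=2$ and $r=2$, $\deg w=3$. In both, $\delta_0\ge1$.

\emph{(c) The neighbors of $w$ move relative to each other.} For neighbors $i,j$ of $w$, let
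\begin{align*}
X_{ij}=\{x_j-x_i:\ x\in\M(\HH,p)\}.
\end{align*}
We claim that if $i$ and $j$ are not adjacent, then for almost all $p$
\begin{equation}\label{eq_X}
\dim X_{ij}\ge\min\{\delta_0,r-1\}.
\end{equation}
Let $S$ be a proper subset of $\V\setminus\{w\}$ containing $i$ and $j$. Then $\delta(S)\ge r-1$. For $r=2$, this is \eqref{eq_sparse}. For $r\ge3$, it follows from $\delta(S)-(r-2)=\delta(S\cup\{w\})\ge1$. Let $\HH^+$ be $\HH$ with the edge $(i,j)$ added. In $\HH^+$, every nonempty proper vertex subset thus has $\delta\ge0$. By induction and \eqref{eq_delta},
\begin{align*}
\phi(\HH^+)\le\max\{0,\delta_0-r+1\}.
\end{align*}
A motion of $\HH$ with $x_i=x_j$ is a motion of $\HH^+$. Hence $\dim X_{ij}\ge\phi(\HH)-\phi(\HH^+)$ for almost all $p$, which proves \eqref{eq_X}.

\emph{(d) The case $r\ge3$, $\deg w=2$.} Let $i,j$ be the neighbors of $w$. If they are adjacent, then $\delta(\{i,j,w\})=3-r\le0$, so $\G$ is a triangle and $\dim X_{ij}=\delta_0=1$. Thus \eqref{eq_X} holds in any case.

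Choose a configuration of $\HH$ that attains $\phi(\HH)$, satisfies \eqref{eq_X}, and has $z=p_i-p_j$ as in Lemma~\ref{lem_two}. By that lemma, we can choose $p_w$ so that $\Pi=\ell(p_w-p_i)+\ell(p_w-p_j)$ is a plane and
\begin{align*}
\dim(X_{ij}+\Pi)-2=\min\{r-2,\dim X_{ij}\}.
\end{align*}
A motion of $\HH$ extends to $w$ exactly when $x_j-x_i\in\Pi$, and the extension is unique. The left side above is the number of independent conditions that this imposes. By \eqref{eq_X} and \eqref{eq_target},
\begin{align*}
\phi(\G)\le\delta_0-\min\{r-2,\delta_0\}\le\df(\G).
\end{align*}

\emph{(e) The case $r=2$, $\deg w=3$.} Let $i,j,k$ be the neighbors of $w$. For almost all $p$, some $x\in\M(\HH,p)$ is not constant on $\{i,j,k\}$. If two of the neighbors are nonadjacent, this follows from \eqref{eq_X}. Otherwise $\delta(\{i,j,k,w\})=0$, so $\HH$ is the triangle $ijk$, and it follows from $\phi(\HH)=1$.

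Choose such a configuration of $\HH$ that attains $\phi(\HH)$. By Lemma~\ref{lem_three} and Fubini's theorem, we may also require the following: with one side at $p_i,p_j,p_k$, the graph $K_{3,4}$ has only constant motions for almost all positions of the other side. Then the positions $p_w$ for which $x$ extends to $w$ form a set of measure zero, since any four such positions give a nonconstant motion of $K_{3,4}$.

Choose $p_w$ outside this set so that two edges at $w$ have different lines. The restriction map $\M(\G,p)\to\M(\HH,p)$ is then injective and not surjective. Hence $\phi(\G)\le\delta_0-1\le\df(\G)$ by \eqref{eq_target}. This completes the induction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_main}}]
A disconnected graph has at least $2d>d+1$ independent motions. It also fails the count, because a subgraph of $(r-1)\G$ that obeys the inequalities then has at most $rn-2r<rn-r-1$ edges. So let $\G$ be connected.

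If $\epsilon=0$, Theorem~\ref{thm_dof} and Lemma~\ref{lem_generic} show that $\G$ is generically rigid exactly when $\df(\G)=0$. By Lemma~\ref{lem_forests}, this is the stated condition.

If $\epsilon=1$, put $q_i=Ap_i$. By Lemma~\ref{lem_affine}, $p\mapsto q$ is a linear map onto $W^n$. For almost all $p$, we have $\ell(p_j-p_i)=\myspan\{q_j-q_i\}$ on every edge. Then $\M(\G,p)$ is the space of bearing motions of $(\G,q)$ in $W\cong\R^r$. By \eqref{eq_nullity}, $\G$ is generically rigid exactly when it is generically bearing rigid in $\R^r$. Lemma~\ref{lem_whiteley} completes the proof.
\end{proof}

\section{Discussion}

We close by examining the hypotheses of Theorem~\ref{thm_main}.

The restriction to a one-dimensional ambiguity cannot be dropped. For $2\le k\le d-1$, consider the device that measures the Euclidean norm of the first $k+1$ coordinates of $z$ together with each remaining coordinate. It is analytic and reciprocal, and it leaves $k$ degrees of freedom unobserved. On a connected graph, its rigidity is distance rigidity in $\R^{k+1}$, where the natural count is not sufficient \cite{Graver}. Thus one is the only positive ambiguity dimension for which the counting explanation of \cite{Source} holds regardless of the sensor.

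Reciprocity cannot be dropped either. Let $f(z)=e^{z_1}+e^{z_2}$ in $\R^2$, and orient every edge of $K_{4,4}$ from one side to the other. This graph contains both a Laman spanning subgraph and two edge-disjoint spanning trees. Its sixteen readings $f(p_j-p_i)$, however, form a $4\times4$ matrix of rank at most two, as in low-rank matrix completion \cite{SingerCucuringu}. Such matrices form a set of dimension $12$. Every configuration therefore has at least $16-12=4$ independent motions, more than either count allows.

Two questions are left open. The first concerns networks that mix several sensors. The mixture of distances and bearings in the plane is characterized in \cite{ServatiusWhiteley}, and one may ask for a similar count for any sensors that share the same space $W$. The second is global uniqueness, about which our theorems say nothing. It cannot depend on the type alone, since planar bearings and planar distances have the same type but different globally rigid graphs.

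\end{document}
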